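\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\head}[1]{\textbf{#1:}}
\newcommand{\pf}{\emph{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{The Matrix Beta Law for Fisher Information after Compressed Sensing in Non-Gaussian Noise, Uniformly over All Signal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how random compression changes the Fisher information matrix and the Cram\'er-Rao bound (CRB) when the measurement noise is not Gaussian. For white Gaussian noise, Pakrooh \emph{et al.} proved that the normalized Fisher information matrix after compression is a matrix beta variable $B$. We allow any i.i.d. real symmetric or complex circular noise with finite Fisher information, with no moment condition, and compress $n$ samples to $m\sim\alpha n$. For all but countably many $\alpha$, we prove that the normalized Fisher information matrix lies between $(\eta-o(1))B$ and $(\eta+o(1))B$ in the positive semidefinite order, with probability tending to one. The constant $\eta$ is given by a scalar minimization. The bounds hold simultaneously for all signal models and any number of parameters, even for models chosen with knowledge of the compression matrix. Hence the beta law for the CRB holds, up to the factor $\eta$ and a vanishing relative error, with as many parameters as measurements. We have $\eta=1$ only for Gaussian noise, and for impulsive noise $\eta$ can jump as the compression ratio varies.
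\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, Cram\'er-Rao bound, Fisher information, matrix beta distribution, matrix concentration, non-Gaussian noise
\end{IEEEkeywords}

\section{Introduction}

A receiver that stores only random linear combinations of its samples gives up some accuracy in estimating frequencies, delays and directions of arrival. For white Gaussian noise this loss is known exactly. Pakrooh, Pezeshki, Scharf, Cochran and Howard \cite{PPSCH} showed that the normalized Fisher information matrix has a matrix beta distribution, and that the ratio of the CRBs before and after compression has a scalar beta distribution. In radar, sonar and wireless systems, however, the noise is often impulsive or heavy tailed. Compression then produces dependent noise entries whose joint density has no usable closed form.

This paper asks: \emph{Does the matrix beta law survive when the noise is not Gaussian?} We show that it does, asymptotically and up to one scalar factor. The main step is to prove that the Fisher information matrix of randomly projected noise approaches a multiple of the projection \emph{in operator norm}. The norm matters. A limit for the trace, or for each fixed direction, leaves room for exceptional eigenvalues, and a CRB with many nuisance parameters is governed by directions that depend on the compression matrix. Convergence in operator norm controls all directions at once.

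Several other studies treat Gaussian data or linear estimators. Nielsen \emph{et al.} \cite{Nielsen} compute the mean Fisher information, Ramasamy \emph{et al.} \cite{Ramasamy} treat Gaussian noise added after compression, and Sao \cite{Sao} treats information about the shape of a Gaussian covariance. Sharp results for sketched least squares appear in \cite{DL,EW}. For non-Gaussian noise, Zamir's inequality \cite{Zamir} gives a one-sided bound (Remark 1). Vovnoboy and Wiesel \cite{VW} compare estimators for compressed data with an oracle that knows the positions of the outliers.

The scalar equation behind our constant is not new. It appears in high-dimensional M-estimation in the work of Bean \emph{et al.} \cite{BBEY}; see also Donoho and Montanari \cite{DM}. The function we minimize is a noiseless form of the replica potential, which was justified for Gaussian matrices by Reeves and Pfister \cite{RP} and Barbier \emph{et al.} \cite{BKMMZ}, and for rotationally invariant matrices at high temperature by Li \emph{et al.} \cite{LFSW}. Those results concern averages over coordinates, such as mutual information and mean-squared error. Our contribution is the two-sided bound on the whole Fisher information matrix.

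\section{Problem statement}

Let $\F=\R$ or $\C$, with $\beta=1$ or $2$ respectively. We identify $\F^n$ with $\R^N$, $N=\beta n$, and regard $\F$-linear maps as real matrices. The Euclidean norm is $|\cdot|$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $z,z'$ denote real standard normal vectors of the appropriate dimension, independent of everything else. We write $\mmse(X\mid Y)=E|X-E[X\mid Y]|^2$.

The measurement is
\begin{equation}
y=x(\theta)+w\in\F^n,\qquad \theta\in\R^p,
\end{equation}
where the Jacobian $G=\partial x/\partial\theta\in\R^{N\times p}$ has rank $p$. The entries $w_i\in\F$ are i.i.d. with a density $f$ that does not depend on $n$. We make two assumptions.
\begin{itemize}
\item[(A1)] $f$ is symmetric: $f(\lambda x)=f(x)$ for all $\lambda\in\F$ with $|\lambda|=1$.
\item[(A2)] $f$ has finite Fisher information: $\sqrt f$ belongs to the Sobolev space $H^1(\R^\beta)$.
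\end{itemize}
Let $\rho=-\nabla f/f$ be the score, applied to vectors entry by entry. Let $j(t)$ be the Fisher information, per real coordinate, of $w_1+\sqrt t\,z$. Then $E[\rho(w)\rho(w)^T]=j(0)I$, and the Fisher information matrix before compression is $J=j(0)G^TG$.

The compression matrix $\Phi\in\F^{m\times n}$ has rank $m$, is independent of $w$, and is known to the receiver. Its distribution is invariant under right multiplication by orthogonal ($\F=\R$) or unitary ($\F=\C$) matrices. Let $P$ be the orthogonal projection onto the range of $\Phi^H$, and put $P^\perp=I-P$. Observing $\Phi y$ is equivalent to observing $Py$, and $P$ is uniformly distributed. We may therefore assume that $\Phi$ has i.i.d. $\mathcal N(0,1)$ or $\mathcal{CN}(0,1)$ entries.

The score of a statistic is the conditional expectation of the full score. So for given $\Phi$ the Fisher information matrix after compression is
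\begin{equation}
\hat J=G^TMG,\qquad M=\cov\big(E[\rho(w)\mid \Phi w]\big).
\end{equation}
Equivalently, for $a\in\R^N$,
\begin{equation}\label{eq:mmse}
a^TMa=j(0)|a|^2-\mmse\big(a^T\rho(w)\mid\Phi w\big).
\end{equation}
The matrix $M$ depends on $\Phi$ only through $P$. Shifts in the null space of $\Phi$ are invisible, so $M=PMP$ and $0\preceq M\preceq j(0)P$. With $H=G(G^TG)^{-1/2}$, define
\begin{equation}\label{eq:WB}
W=J^{-1/2}\hat JJ^{-1/2}=\frac{H^TMH}{j(0)},\qquad B=H^TPH .
\end{equation}
We wish to compare the normalized Fisher information matrix $W$ with $B$.

\head{Remark 1} We always have $W\preceq B$, which is a case of Zamir's inequality \cite{Zamir}. For Gaussian noise, $\rho(w)=j(0)w$, so $W=B$. Say that a model has \emph{$k$ parameters in $\F$} if $p=\beta k$ and $G$ is an $\F$-linear map from $\F^k$ to $\F^n$. For such a model with deterministic $G$, $\F=\C$ and $k\le\min(m,n-m)$, the theorem of \cite{PPSCH} states that $B$ has the complex matrix beta distribution $\C B^I_k(m,n-m)$. For real parameters in complex Gaussian data, the Fisher information is twice the real part of the Hermitian Grammian used in \cite{PPSCH}. The real formulation above covers both cases.

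\section{Distribution of the Fisher information matrix in non-Gaussian noise}

We first define the constant. The function $j$ is positive, continuous and nonincreasing on $[0,\infty)$, and
\begin{equation}\label{eq:brown}
1-tj(t)=\beta^{-1}\mmse\big(z\mid z+w_1/\sqrt t\big).
\end{equation}
Estimating $z$ by a clipped copy of the observation shows that $tj(t)\to1$ as $t\to\infty$. For $0<\alpha<1$ put
\begin{equation}
g(t)=\int_0^tj(s)\,ds,\qquad \Psi_\alpha(\tau)=g(\tau)-(1-\alpha)\log\tau .
\end{equation}
Then $\Psi_\alpha$ tends to infinity at both ends of $(0,\infty)$, and each minimizer satisfies $\tau j(\tau)=1-\alpha$. Let $\underline\tau\le\overline\tau$ be the smallest and largest minimizers, and set
\begin{equation}\label{eq:eta}
c_-=\frac{j(\overline\tau)}{\alpha}=\frac{1-\alpha}{\alpha\overline\tau},\qquad
c_+=\frac{j(\underline\tau)}{\alpha}=\frac{1-\alpha}{\alpha\underline\tau},\qquad
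\eta_\pm=\frac{c_\pm}{j(0)} .
\end{equation}
Call $\alpha$ \emph{regular} if $\underline\tau=\overline\tau$, and then write $\eta=\eta_-=\eta_+$.

Suppose $\alpha<\alpha'$, with minimizers $\tau$ and $\tau'$. Adding $\Psi_\alpha(\tau)\le\Psi_\alpha(\tau')$ and $\Psi_{\alpha'}(\tau')\le\Psi_{\alpha'}(\tau)$ gives $\tau'\le\tau$. The intervals $(\underline\tau,\overline\tau)$ are therefore disjoint, so all but countably many $\alpha$ are regular.

\head{Theorem 1} Assume (A1) and (A2), and let $n\to\infty$ with $m/n\to\alpha\in(0,1)$. There are random variables $\varepsilon_n=\varepsilon_n(P)\ge0$, with $E\varepsilon_n\to0$, such that
\begin{equation}\label{eq:main}
(\eta_--\varepsilon_n)B\ \preceq\ W\ \preceq\ (\eta_++\varepsilon_n)B
\end{equation}
simultaneously for every $p$ and every $G\in\R^{N\times p}$ of rank $p$. In particular, for regular $\alpha$,
\[
E\big\|M-\eta\,j(0)P\big\|\to0 .
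\]

For Gaussian noise, $\eta=1$ and we may take $\varepsilon_n=0$, which returns the law of \cite{PPSCH}.

Write $o_P(1)$ for a scalar that tends to zero in probability. The matrices we compare have bounded norms, so these errors can be taken bounded, and they also tend to zero in mean. By \eqref{eq:WB} and $M=PMP$, it suffices to prove
\begin{equation}\label{eq:goal}
c_-P-o_P(1)I\ \preceq\ M\ \preceq\ c_+P+o_P(1)I .
\end{equation}
Lemmas 1--4 prove this for a smoothed model, in which every direction receives a little Gaussian noise and the discarded directions receive a great deal. We then remove the smoothing, by a separate argument for each inequality.

For $S\succ0$, let $v=w+S^{1/2}z$ have density $p_S$, and let $F=F(S)$ be its Fisher information matrix for translations. Put
\[
\zeta=S^{-1/2}z,\qquad \hat\zeta=E[\zeta\mid v],\qquad C=\cov(\zeta\mid v),\qquad \tilde C=C-EC .
\]
Then $-\nabla\log p_S(v)=\hat\zeta$ and $-\nabla^2\log p_S(v)=S^{-1}-C=F-\tilde C$. By data processing, $F$ decreases in $S$, and
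\[
j(\|S\|)I\preceq F\preceq j(0)I,\qquad F\preceq S^{-1}.
\]
In a symmetric direction $D$, the heat equation reads $dp_S[D]=\frac12\tr(D\nabla^2p_S)$. Integration by parts gives the known formula (see \cite{PP})
\begin{equation}\label{eq:dF}
dF[D]=-E\big[(F-\tilde C)D(F-\tilde C)\big].
\end{equation}
No moments of $w$ are needed here. Every derivative of $p_S$, divided by $p_S$, is a conditional expectation of a polynomial in $\zeta$, and so has moments of all orders, locally uniformly in $S$. For the same reason $F$ is smooth in $S$.

The central object is
\begin{equation}\label{eq:dO}
\Omega(S)=F(S)^{-1}-S\succeq0,\qquad d\Omega[D]=F^{-1}E[\tilde CD\tilde C]F^{-1}.
\end{equation}
It is constant for Gaussian noise, and it increases with $S$ in general. We will show that it hardly depends on the orientation of $S$, in analogy with subordination for sums of random matrices \cite{PV}.

In Lemmas 1--4, $K$ denotes a quantity bounded by a fixed power of $\log n$, which may change from line to line, and $n$ is large. We take
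\[
S=tI+uP^\perp,\qquad 1/K\le t\le K,\qquad 0\le u\le K .
\]
Integrals in $t$ are over any interval in this range, with $u$ fixed. Since $tj(t)\to1$, we have $\|F^{-1}\|\le K$ and $\|\Omega\|\le K$.

\head{Lemma 1} Let $\nu(S)=\sup_{\|D\|_F\le1}\var(\tr DC)$. For every fixed $P$,
\[
\int\nu(S)\,dt\le Kn^{11/12}.
\]

\pf \emph{Step 1: variance of a log density.} Let $b=t/4$ and $\tilde w=w+\sqrt b\,z$, and let $\varphi$ be the density of $\tilde w_i$. For $2bI\preceq S'\preceq S$, let $\xi,\xi'$ be independent $\mathcal N(0,S'-bI)$ vectors, and put
\[
\Lambda=\Lambda(S')=\log\frac{p_{S'}(\tilde w+\xi)}{\prod_i\varphi(\tilde w_i)}
=\log E_{\xi'}\prod_{i=1}^n\frac{\varphi(\tilde w_i+\xi_i-\xi_i')}{\varphi(\tilde w_i)} .
\]
We claim that $\var\Lambda\le Kn$. Let $\Lambda_i$ be the last expression with the $i$th factor omitted. It does not depend on $\tilde w_i$, and
\[
e^{\Lambda-\Lambda_i}=\big\langle\varphi(\tilde w_i+\xi_i-\xi'_i)/\varphi(\tilde w_i)\big\rangle_i .
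\]
Here $\langle\cdot\rangle_i$ averages $\xi'$ over the conditional law of $\xi$ given $(\tilde w_l+\xi_l)_{l\ne i}$. A vector $\xi'$ drawn in this way has the same unconditional law as $\xi$.

Integration over $\tilde w_i$ gives $Ee^{\Lambda-\Lambda_i}=1$, so $E(\Lambda-\Lambda_i)_+^2\le2$. Since $-\nabla^2\log\varphi\preceq I/b$, Jensen's inequality gives
\[
\Lambda_i-\Lambda\le\big\langle|\nabla\log\varphi(\tilde w_i)|\,|\xi_i-\xi_i'|+|\xi_i-\xi_i'|^2/(2b)\big\rangle_i .
\]
The score of $\varphi$ is a conditional expectation of a Gaussian vector of covariance $I/b$. Hence $E(\Lambda-\Lambda_i)^2\le K$. The same two estimates, with all factors omitted, show that $\Lambda$ is square integrable. The Efron--Stein inequality in $\tilde w$ and the Gaussian Poincar\'e inequality in $\xi$ \cite{BLM} now give
\[
\var\Lambda\le\sum_iE(\Lambda-\Lambda_i)^2+\|S'\|\tr F(S')\le Kn .
\]
We also have de Bruijn's identity
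\begin{equation}\label{eq:deB}
d(E\Lambda)[D]=-\tfrac12\tr DF(S').
\end{equation}
Indeed, varying $p_{S'}$ contributes a term of mean zero, and varying the covariance of $\xi$ contributes $\frac12E\tr(D\nabla^2\log p_{S'})$.

\emph{Step 2: matrices $0\preceq D\preceq I$.} Let $h=n^{-1/4}$. Write $v=v'+\sqrt h\,D^{1/2}z'$, where $v'$ has density $p_{S-hD}$ and both vectors are built from the same $\tilde w$. The relative entropy of the law of $z'$ given $v$ with respect to $\mathcal N(0,I)$ is
\[
\Gamma=E\Big[\log\frac{p_{S-hD}(v')}{p_S(v)}\,\Big|\,v\Big]=E[\Lambda(S-hD)-\Lambda(S)\mid v].
\]
By Step 1, $\var\Gamma\le Kn$. By \eqref{eq:deB}, $E\Gamma\le\frac h2\tr DF(S-hI)$.

Relative entropy with respect to $\mathcal N(0,I)$ is at least half the squared norm of the mean, and $E[z'\mid v]=\sqrt h\,D^{1/2}\hat\zeta$. Thus $2\Gamma/h-\hat\zeta^TD\hat\zeta$ is nonnegative, with mean at most
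\[
\Delta=\tr\big(F(S-hI)-F(S)\big).
\]
It follows that $E|\hat\zeta^TD\hat\zeta-\tr DF|\le2\Delta+K\sqrt n/h$. Also $\tr DC=E[\zeta^TD\zeta\mid v]-\hat\zeta^TD\hat\zeta$ and $\var(\zeta^TD\zeta)\le Kn$. Therefore
\begin{equation}\label{eq:L1}
E|\tr D\tilde C|\le2\Delta+Kn^{3/4},\qquad \int\Delta\,dt\le hNj(0),
\end{equation}
where the second bound follows by telescoping.

\emph{Step 3: matrices with $\|D\|_F\le1$.} We may take $D$ symmetric. For any symmetric $D'$, with matrix absolute value $|D'|$, we have $|\tr D'C|\le E[\zeta^T|D'|\zeta\mid v]$. So the $L^4$ norm of $\tr D'\tilde C$ is at most $K\|D'\|_*$. In particular $X=\tr D\tilde C$ satisfies $EX^4\le Kn^2$.

Split $D$ according to whether its eigenvalues exceed $n^{-3/8}$ in absolute value. The large part has trace norm at most $n^{3/8}$. The small part is $n^{-3/8}$ times a difference of two matrices covered by \eqref{eq:L1}. Hence $E|X|\le Kn^{3/8}+4n^{-3/8}\Delta$. H\"older's inequality $EX^2\le(E|X|)^{2/3}(EX^4)^{1/3}$ gives
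\[
\nu(S)\le Kn^{2/3}\big(n^{3/8}+n^{-3/8}\Delta\big)^{2/3}.
\]
Integrate, using Jensen's inequality and \eqref{eq:L1}. \done

The next lemma supplies the operator norm. In each direction, the rotational derivative of $\Omega$ is controlled by its derivative in $t$. Since $\Omega$ is monotone and bounded, integration in $t$ removes this derivative in all directions at once.

\head{Lemma 2} For uniformly distributed $P$, there is a deterministic $\omega\ge0$ such that
\[
E\Big\|\int\Omega(S)\,dt-\omega I\Big\|\le Kn^{-1/48}.
\]

\pf Write $P=UP_*U^T$, with $P_*$ fixed and $U$ Haar distributed on $SO(n)$ or $SU(n)$. Let $(X_l)$ be a Frobenius-orthonormal basis of the Lie algebra, and let $\partial_l$ denote differentiation along $e^{sX_l}U$. We use the Poincar\'e inequality on these groups \cite{Meckes}: for smooth real $\phi$,
\begin{equation}\label{eq:poin}
\var\phi\le\frac{c_0}{n}E\sum_l(\partial_l\phi)^2,
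\end{equation}
where $c_0$ is an absolute constant.

We have $\partial_lS=u[X_l,P^\perp]$, and $X\mapsto[X,P^\perp]$ is a contraction in Frobenius norm. Fix $P$ and a unit vector $a$, and put $Z=\tilde CF^{-1}a$. The map $D\mapsto E[\tilde CDZ]$ has squared Hilbert--Schmidt norm $\sum_{i=1}^N\|E[Z_i\tilde C]\|_F^2$. By duality and Cauchy--Schwarz, the $i$th term is at most $\nu(S)EZ_i^2$. By \eqref{eq:dO}, $E|Z|^2=a^T(\partial_t\Omega)a$, and so
\[
\sum_l|(\partial_l\Omega)a|^2\le K\nu(S)\,a^T(\partial_t\Omega)a .
\]
Let $Y=\int\Omega\,dt-E\int\Omega\,dt$. The Minkowski and Cauchy--Schwarz inequalities and Lemma 1 give
\[
\sum_l|(\partial_lY)a|^2\le K\Big(\int\nu\,dt\Big)\Big(\int a^T(\partial_t\Omega)a\,dt\Big)\le Kn^{11/12}.
\]
This holds for every $a$, so for every $P$,
\begin{equation}\label{eq:carre}
\sum_l(\partial_lY)^2\preceq Kn^{11/12}I .
\end{equation}

Consider the group generated by permutations of the $n$ entries and multiplication of single entries by unimodular scalars. It acts irreducibly on $\R^N$, and it preserves the laws of $w$ and $P$. The symmetric matrices $E\int\Omega\,dt$ and $EY^i$ commute with it. They are therefore scalar, say $\omega I$ and $y_iI$, with $y_0=1$ and $y_1=0$.

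We finish with a moment argument of the kind used by Huang and Tropp \cite{HT}. For real $\lambda\ne\lambda'$, convexity gives
\[
\Big(\frac{\lambda^i-\lambda'^{\,i}}{\lambda-\lambda'}\Big)^2\le\frac{i^2}2\big(\lambda^{2i-2}+\lambda'^{\,2i-2}\big).
\]
In an eigenbasis of $Y$, this yields $\|\partial_l(Y^i)\|_F^2\le i^2\tr\big(Y^{2i-2}(\partial_lY)^2\big)$. Apply \eqref{eq:poin} to each entry of $Y^i$, sum, and use \eqref{eq:carre}. The result is
\[
y_{2i}\le y_i^2+Kn^{-1/12}y_{2i-2},\qquad 1\le i\le24 .
\]
For odd $i\ge3$ we have $y_i^2\le y_{i-1}y_{i+1}$. Induction gives $y_{2i}\le Kn^{-i/12}$, and hence $E\|Y\|^{48}\le Ny_{48}\le K/n$. \done

It remains to identify the scalar. Put $\alpha_n=m/n$ and $\bar\alpha_n=1-\alpha_n$, and define
\[
q(t,u)=\frac{E\tr F}N,\qquad r(t,u)=\frac{E\tr FP^\perp}N,\qquad \psi(t,u)=g(t)+\int_0^ur(t,s)\,ds .
\]
By \eqref{eq:dF}, $\partial_tr=\partial_uq$. Thus $\partial_t\psi=q$, which lies in $(0,j(0)]$ and decreases in $t$. The following is a formula of replica type. Its proof follows the adaptive interpolation method of Barbier and Macris \cite{BM}, in the Hamilton--Jacobi form advocated by Mourrat \cite{Mourrat}.

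\head{Lemma 3} For $u>0$ and $0<\tau\le\bar\alpha_nu$, let
\[
L_u(\tau)=\bar\alpha_n\log\frac{\bar\alpha_nu}{\tau}+\alpha_n\log\frac{\alpha_n}{1-\tau/u}.
\]
Then
\begin{equation}\label{eq:HL}
\Big|\psi(t,u)-\min_{0<\tau\le\bar\alpha_nu}\{g(t+\tau)+L_u(\tau)\}\Big|\le Kn^{-1/192}.
\end{equation}

\pf For $\kappa>0$, let $x>0$ solve $\alpha_n/x+\bar\alpha_n/(x+u)=\kappa$, and put $\cR(u,\kappa)=\bar\alpha_n/(x+u)$. Then $\cR(u,\cdot)$ is the inverse of the convex increasing function $r\mapsto r+\alpha_nr/(\bar\alpha_n-ur)$. So it is concave, and its derivative $\cR'$ lies in $(0,\bar\alpha_n]$.

We first show that $e=r-\cR(u,q)$ satisfies
\begin{equation}\label{eq:err}
\int|e(t,u)|\,dt\le Kn^{-1/96}.
\end{equation}
Let $\Omega_h(t)$ be the average of $\Omega$ over $[t,t+h]$, with $h=n^{-1/96}$. By Lemma 2, $E\|\Omega_h(t)-\omega(t)I\|\le Kn^{-1/96}$ for a deterministic $\omega(t)\ge0$. Also $\Omega_h-\Omega\succeq0$, and $\int\tr(\Omega_h-\Omega)\,dt\le KNh$ by telescoping. With $x=t+\omega(t)$, the resolvent identity gives
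\[
\int\frac1NE\big\|F-(xI+uP^\perp)^{-1}\big\|_*\,dt\le Kn^{-1/96}.
\]
The integrand bounds both $|q-\alpha_n/x-\bar\alpha_n/(x+u)|$ and $|r-\bar\alpha_n/(x+u)|$. Since $\cR'\le1$, this proves \eqref{eq:err}.

Next,
\[
\int_0^u\cR(s,\kappa)\,ds=\max_{x>0}\{\alpha_n\log x+\bar\alpha_n\log(x+u)-\kappa x\}+1+\log\kappa,
\]
because both sides vanish at $u=0$ and have the same derivative in $u$. Maximizing over $\kappa$ first, we obtain
\begin{equation}\label{eq:leg}
\sup_{\kappa>0}\Big\{\int_0^u\cR(s,\kappa)\,ds-\kappa\tau\Big\}
=\sup_{x>0}\log\frac{x^{\alpha_n}(x+u)^{\bar\alpha_n}}{x+\tau}=L_u(\tau).
\end{equation}
The last step is the weighted arithmetic-geometric mean inequality for $x+\tau=(1-\tau/u)x+(\tau/u)(x+u)$. The suprema are attained if $\tau<\bar\alpha_nu$.

For a positive continuous function $\kappa(s)$, define a path by $\dot\pi(s)=-\cR'(s,\kappa(s))$ and $\pi(u)=t$. It stays in $[t,t+u]$. Differentiating $\psi(\pi(s),s)$ gives
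\begin{equation}\label{eq:path}
\psi(t,u)=g(\pi(0))+\int_0^u\big[\cR(s,q)-q\,\cR'(s,\kappa(s))\big]ds+\int_0^ue\,ds,
\end{equation}
where $q$ and $e$ are evaluated at $(\pi(s),s)$.

For the upper bound, fix $\tau<\bar\alpha_nu$, and let $\kappa$ be a constant attaining \eqref{eq:leg}. Stationarity gives $\pi(0)=t+\tau$. By concavity, the bracket in \eqref{eq:path} is at most $\cR(s,\kappa)-\kappa\cR'(s,\kappa)$, whose integral is $L_u(\tau)$.

For the lower bound, solve the differential equation with $\kappa(s)=q(\pi(s),s)$, and put $\tau=\pi(0)-t\in(0,\bar\alpha_nu]$. By concavity, the bracket is at least $\cR(s,\kappa_1)-\kappa_1\cR'(s,\kappa(s))$ for every constant $\kappa_1>0$. By \eqref{eq:leg}, its integral is at least $L_u(\tau)$.

In both cases the map $t\mapsto\pi(s)$ is increasing and does not shrink distances. In the first case it is a translation. In the second, $-\cR'(s,q(\pi,s))$ is nonincreasing in $\pi$, so paths spread out as $s$ decreases. By a change of variables and \eqref{eq:err}, the absolute value of the last term of \eqref{eq:path} has integral in $t$ at most $Kn^{-1/96}$. Average over starting points in $[t,t+n^{-1/192}]$. Since $g$ and $\psi(\cdot,u)$ are $j(0)$-Lipschitz, \eqref{eq:HL} follows. \done

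\head{Lemma 4} Let $m/n\to\alpha$, $t_n\to0$ and $u_n\to\infty$, with $1/t_n$ and $u_n$ bounded by a power of $\log n$. Then
\[
c_-P-o_P(1)I\preceq F(t_nI+u_nP^\perp)\preceq c_+P+o_P(1)I .
\]

\pf Fix $u=u_n$, and write $F(t)$, $q(t)$, $\psi(t)$. Up to a term free of $t$ and $\tau$, the objective in \eqref{eq:HL} is
\[
g(t+\tau)-\bar\alpha_n\log\tau-\alpha_n\log(1-\tau/u_n).
\]
For $t\le3t_n$ it converges locally uniformly to $\Psi_\alpha$. It is at least $\Psi_{\alpha_n}$, which tends to infinity at $0$ and $\infty$ uniformly for large $n$. So all limit points of its minimizers lie in $[\underline\tau,\overline\tau]$. Let $\tau_n$ and $\tau_n'$ be minimizers for $t=t_n/4$ and $t=3t_n$. Concavity of $\psi$ and Lemma 3 give
\begin{align*}
q(t_n/2)&\le\frac{\psi(t_n/2)-\psi(t_n/4)}{t_n/4}\le j(\tau_n)+o(1)\le\alpha c_++o(1),\\
q(2t_n)&\ge\frac{\psi(3t_n)-\psi(2t_n)}{t_n}\ge j(3t_n+\tau'_n)-o(1)\ge\alpha c_--o(1).
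\end{align*}
Let $F_+^{-1}$ and $F_-^{-1}$ be the averages of $F(t)^{-1}$ over $[t_n/2,t_n]$ and $[t_n,2t_n]$, respectively. By monotonicity,
\[
F(2t_n)\preceq F_-\preceq F(t_n)\preceq F_+\preceq F(t_n/2).
\]
By Lemma 2, $E\|F_\pm^{-1}-x_\pm I-u_nP^\perp\|\le Kn^{-1/48}$ for deterministic $x_\pm\ge t_n/2$. Hence
\[
E\|F_\pm-P/x_\pm\|\le Kn^{-1/48}+1/u_n\to0 .
\]
Taking expected traces in the two outer inequalities gives $1/x_+\le c_++o(1)$ and $1/x_-\ge c_--o(1)$. The two inner inequalities finish the proof. \done

To remove the smoothing we use \eqref{eq:mmse} and two elementary continuity properties.

\head{Lemma 5} (i) Suppose two joint laws of $(X,Y)$, with $X$ real, are within $\delta$ in total variation, and $EX^4\le c_1$ under both. Then the two values of $\mmse(X\mid Y)$ differ by at most a function of $(c_1,\delta)$ that tends to zero with $\delta$.

(ii) Let $w$ have i.i.d. symmetric entries, let $\phi,\phi':\F\to\F$ be odd, and let $|a|\le1$. Then $E(a^T\phi(w))^4\le3\sup|\phi|^4$, and for any observation $Y$,
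\[
\Big|\sqrt{\mmse(a^T\phi(w)\mid Y)}-\sqrt{\mmse(a^T\phi'(w)\mid Y)}\Big|^2\le E|\phi(w_1)-\phi'(w_1)|^2 .
\]

\pf The map $X\mapsto\sqrt{\mmse(X\mid Y)}$ is a seminorm bounded by the $L^2$ norm. Clipping $X$ to $[-R,R]$ therefore changes it by at most $\sqrt{c_1}/R$. For the clipped variable we may restrict to estimators in $[-R,R]$, and the two errors differ by at most $4R^2\delta$. This proves (i). Part (ii) follows from the same seminorm bound and the independence of the centered summands. \done

From now on $t_n=(\log n)^{-2}$ and $u_n=(\log n)^4$.

\emph{Proof of the lower bound in \eqref{eq:goal}:} The idea is that a few random rows can simulate a very noisy observation of all of $w$. Put $\ell=\lceil(\log n)^2\rceil$ and $d=\lceil n/(\log n)^3\rceil$. Divide $\Phi$ into blocks $\Phi_1,\dots,\Phi_\ell$ of $d$ rows and a block $\Phi_0$ of $m_0=m-\ell d$ rows. Then $m_0/n\to\alpha$. Let $P_0$ be the projection associated with $\Phi_0$.

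Let $M_i$ be the matrix $M$ for the rows $(\Phi_0,\Phi_i)$. By \eqref{eq:mmse}, $M\succeq M_i$ for each $i$. Given $\Phi_0$, the $M_i$ are i.i.d. and lie between $0$ and $j(0)I$. Call their conditional mean $\bar M$. The matrix Hoeffding inequality \cite{Tropp} gives
\[
\Pr\Big\{\Big\|\frac1\ell\sum_iM_i-\bar M\Big\|>\delta\Big\}\le2N\exp\Big(-\frac{\ell\delta^2}{8j(0)^2}\Big)\to0 .
\]
Hence $M\succeq\bar M-o_P(1)I$. With $\Phi_0$ fixed and $\Phi_1$ random, we have for unit $a$
\begin{equation}\label{eq:Mbar}
a^T\bar Ma=j(0)-\mmse\big(a^T\rho(w)\mid P_0w,\Phi_1,\Phi_1w\big).
\end{equation}

There is $\kappa>0$ such that, with probability tending to one, $|P_0x|\ge\kappa|x|$ for all $x$ with at most $2\kappa n$ nonzero entries. This follows from $|P_0x|\ge|\Phi_0x|/\|\Phi_0\|$, the bound $\|\Phi_0\|\le3\sqrt n$, and the restricted isometry property of Gaussian matrices \cite{BDDW}. (For $\F=\C$, apply that property to $x\mapsto\operatorname{Re}\Phi_0x$.) Fix such a $\Phi_0$. The estimates below are uniform in this choice.

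Choose $R$ with $\Pr\{|w_1|>R\}<\kappa/2$. With probability tending to one, $w$ is within $R\sqrt n$ of a vector $w^\circ$ with at most $\kappa n$ nonzero entries. Let $\hat w$ minimize $|P_0w-P_0\hat w|$ among such vectors. On that event $|P_0(\hat w-w^\circ)|\le2R\sqrt n$, so $x=w-\hat w$ satisfies
\begin{equation}\label{eq:res}
|x|\le(1+2/\kappa)R\sqrt n .
\end{equation}

The vector $b=\Phi_1x$ can be computed from the observations in \eqref{eq:Mbar}. Let $\Pi$ be the projection onto the line $\F x$, and put
\[
\chi=\frac{|b|^2}{d|x|^2},\qquad s=\frac{|b|^2}{\beta d^2}.
\]
Given $w$, the variable $\chi$ has mean one and variance at most $2/d$, and $\Phi_1(I-\Pi)$ is independent of $b$. So, given $(w,b)$, the vector $\Phi_1^Hb/d$ is $\mathcal N(\chi x,s(I-\Pi))$. Form the randomized statistic
\[
v'=\hat w+\Phi_1^Hb/d+\sqrt{(u_n-s)_+}\;z .
\]
Given $(w,b)$ with $s<u_n$, its law is $\mathcal N(w+(\chi-1)x,\,u_nI-s\Pi)$. This differs from $\mathcal N(w,u_nI)$ only on a subspace of real dimension $\beta$. By \eqref{eq:res} and $n/(du_n)\to0$, both $|\chi-1||x|/\sqrt{u_n}$ and $s/u_n$ tend to zero in probability. Therefore the total variation distance between $(w,v')$ and $(w,w+\sqrt{u_n}z)$ tends to zero.

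Approximate $\rho$ in $L^2(f)$ by bounded odd functions and apply Lemma 5. Uniformly over unit $a$, the error in \eqref{eq:Mbar} is at most
\[
\mmse\big(a^T\rho(w)\mid P_0w,\ w+\sqrt{u_n}z\big)+o(1).
\]
From these two observations one can generate $w+S_0^{1/2}z'$, where $S_0=t_nI+u_nP_0^\perp$. The error given that vector is $j(0)-a^TF(S_0)a$. Thus $\bar M\succeq F(S_0)-o_P(1)I$, and Lemma 4 gives
\[
M\succeq c_-P_0-o_P(1)I .
\]
Finally, take the conditional expectation given $P$. This leaves $M$ unchanged, and the error still tends to zero in mean. By invariance, $E[P_0\mid P]=(m_0/m)P$. Since $m_0/m\to1$, the lower bound follows. \done

\emph{Proof of the upper bound in \eqref{eq:goal}:} We reveal a small fraction of the noise entries, chosen so that the remaining entries have a Gaussian component up to a negligible error. Fix $\gamma\in(0,1)$ and a bounded odd $\phi$ with $\int|\phi-\rho|^2f\le\gamma^2$. Let $0<\epsilon<(1-\alpha)/2$.

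By (A1) and (A2), we may take $f$ continuous, except possibly at the origin when $\F=\C$. Let $\mathcal O=\{f>0\}$, with the origin removed when $\F=\C$. There is a continuous symmetric density $\mu$, compactly supported in $\mathcal O$, with
\[
\|\sqrt\mu-\sqrt f\|_{H^1}\le\epsilon,\qquad(1-\epsilon/2)\mu\le f .
\]
To construct $\sqrt\mu$, take $(\min(\sqrt f,1/\delta)-\delta)_+$ with $\delta$ small, multiply by a radial cutoff with values in $[0,1]$, and normalize. The cutoff vanishes near infinity, and also near the origin when $\F=\C$. The latter costs arbitrarily little in $H^1$, because a point of the plane has zero capacity.

Let $j_\mu$ be the function $j$ for the density $\mu$. Let $\mu_n=\mu*\mathcal N(0,t_nI)$ have score $\rho_n$. Then $\sqrt{\mu_n}\to\sqrt\mu$ in $H^1$, since it converges in $L^2$ and $j_\mu(t_n)\le j_\mu(0)$. Now $\int|\phi-\rho_n|^2\mu_n=\int|\phi\sqrt{\mu_n}+2\nabla\sqrt{\mu_n}|^2$. So, for $\epsilon$ small in terms of $\phi$ and $\gamma$, and for large $n$,
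\begin{equation}\label{eq:score}
\int|\phi-\rho_n|^2\mu_n\le4\gamma^2 .
\end{equation}

Fix a compact symmetric neighborhood $\mathcal U\subset\mathcal O$ of the support of $\mu$. Let $\bar\mu_n$ be $\mu_n$ conditioned on $\mathcal U$. Since $t_n=(\log n)^{-2}$, the Gaussian tail bound gives $\mu_n(\mathcal U^c)=o(1/n)$. The $n$-fold products of $\mu_n$ and $\bar\mu_n$ are therefore within $o(1)$ in total variation. Moreover, $\mu_n\to\mu$ uniformly and $f$ is bounded away from zero on $\mathcal U$. Hence $(1-\epsilon)\bar\mu_n\le f$ for large $n$.

We can thus generate $w$ as follows. Put each index in a set $T$ independently with probability $\epsilon$. Draw the entries outside $T$ from $\bar\mu_n$, and the others from $(f-(1-\epsilon)\bar\mu_n)/\epsilon$. Let $Q$ be the projection that sets the entries in $T$ to zero. Let $P_T$ and $M_T$ be the matrices $P$ and $M$ for the compressor $\Phi Q$ and the noise density $\mu_n$.

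In \eqref{eq:mmse}, replace $\rho$ by $\phi$. Then reveal $T$ and $(w_i)_{i\in T}$, which can only reduce the error. Then replace $\bar\mu_n$ by $\mu_n$, and $\phi$ by $\rho_n$. By Lemma 5 and \eqref{eq:score}, uniformly over $\Phi$ and unit $a$,
\begin{equation}\label{eq:pin}
j(0)-a^TMa\ge E_T\big[j_\mu(t_n)|Qa|^2-a^TM_Ta\big]-c_2\gamma-o(1),
\end{equation}
where $c_2$ depends only on $j(0)$.

Given $T$, the nonzero columns of $\Phi Q$ form an $m\times(n-|T|)$ Gaussian matrix. Its aspect ratio tends in probability to $\alpha'=\alpha/(1-\epsilon)<1$. On these coordinates, data processing bounds $M_T$ by the matrix $F(t_nI+u_nP_T^\perp)$ for the density $\mu$. Let $c_+'$ be the constant \eqref{eq:eta} for $(\mu,\alpha')$. Lemma 4 gives
\[
M_T\preceq c'_+P_T+o_P(1)I,
\]
where the probability is over $(\Phi,T)$.

The extreme singular values of an $m\times n'$ standard Gaussian matrix are $\sqrt{n'}\pm\sqrt m+o_P(\sqrt n)$ when $m/n'$ tends to a limit in $(0,1)$ \cite{BS}. So, with probability tending to one, $|Qx|\ge\kappa_0|x|$ for all $x$ in the range of $P$, where $\kappa_0>0$ depends only on $\alpha$. For such $x$,
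\[
a^TQx=(Pa)^TQx-\big((I-Q)P^\perp a\big)^Tx .
\]
The vectors $Qx$ fill the range of $P_T$. Hence, on that event, $|P_Ta|\le|Pa|+\kappa_0^{-1}|(I-Q)P^\perp a|$. Since $E_T|(I-Q)P^\perp a|\le\sqrt\epsilon$ for every unit $a$, we obtain
\[
E_TP_T\preceq P+\big(2\sqrt\epsilon/\kappa_0+o_P(1)\big)I .
\]
Substitute these bounds and $E_T|Qa|^2=1-\epsilon$ into \eqref{eq:pin}:
\begin{equation}\label{eq:last}
M\preceq c'_+P+\big[j(0)-(1-\epsilon)j_\mu(0)+2c'_+\sqrt\epsilon/\kappa_0+c_2\gamma+o_P(1)\big]I .
\end{equation}

Let $\epsilon\to0$. Then $j_\mu(0)\to j(0)$. Also $j_\mu(t)\to j(t)$ for $t>0$, by \eqref{eq:brown} and Lemma 5(i). By dominated convergence, the potential for $(\mu,\alpha')$ converges to $\Psi_\alpha$ locally uniformly. It is also at least $-(1-\alpha')\log\tau$. Every finite limit point of its minimizers is therefore positive and minimizes $\Psi_\alpha$. By \eqref{eq:eta}, $\limsup c'_+\le c_+$. Letting $\gamma\to0$ in \eqref{eq:last} completes the proof of \eqref{eq:goal}, and of Theorem 1. \done

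\head{Remark 2} Let $\alpha$ be regular. By \eqref{eq:main}, every ordered eigenvalue of $W$, however small, is $\eta+o_P(1)$ times the corresponding eigenvalue of $B$. Every finite CRB after compression is $1+o_P(1)$ times its value in white Gaussian noise of variance $1/(\eta j(0))$ per real coordinate. The errors are uniform in $\theta$ and in the signal model, which may depend on $\Phi$.

We can now give the distribution of the CRB.

\head{Corollary 1} Let $\alpha$ be regular, and consider a model with deterministic $G$ and $k$ parameters in $\F$, where $1\le k\le m$ may depend on $n$. For each $i$ there is a random variable
\[
b_i\sim\mathrm{Beta}\Big(\frac{\beta(m-k+1)}2,\ \frac{\beta(n-m)}2\Big)
\]
such that
\begin{equation}
(\eta-\varepsilon_n)\,b_i\le\frac{(J^{-1})_{ii}}{(\hat J^{-1})_{ii}}\le(\eta+\varepsilon_n)\,b_i .
\end{equation}

\pf Let $a$ be the unit vector along the $i$th column of $J^{-1/2}$. The ratio equals $1/(a^TW^{-1}a)=\min\{x^TWx:a^Tx=1\}$. So the bounds follow from \eqref{eq:main}, with $b_i=1/(a^TB^{-1}a)$.

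The law of $b_i$ is that of the Gaussian case, as in \cite{PPSCH}. To see it for all $k\le m$, let $\mathcal V$ be the orthogonal complement of $\F Ha$ in the range of $H$. Then $b_i$ is the squared distance from $PHa$ to $P\mathcal V$. This is the squared norm of the projection of $Ha$ onto $\operatorname{range}(P)\cap\mathcal V^\perp$. That intersection is a uniformly distributed subspace of $\F$-dimension $m-k+1$ in $\mathcal V^\perp$, which has $\F$-dimension $n-k+1$. \done

\head{Remark 3} If $m-k\to\infty$, compression multiplies the CRB by
\[
\frac{1+o_P(1)}{\eta}\cdot\frac{n-k}{m-k}.
\]
If $m-k$ is constant, the loss remains random in the limit:
\[
n\,\frac{(J^{-1})_{ii}}{(\hat J^{-1})_{ii}}\ \longrightarrow\ \frac{\eta}{\beta(1-\alpha)}\,\chi^2_{\beta(m-k+1)}\quad\text{in distribution.}
\]

\head{Remark 4} At a minimizer $\tau$ we have $\alpha/j(\tau)=1/j(\tau)-\tau$. Stam's inequality states that $1/j(\tau)\ge1/j(0)+\tau$, with equality only for Gaussian $f$ \cite{Stam,Carlen}. Hence $0<\eta_-\le\eta_+<1$ for every non-Gaussian $f$ and every $\alpha$. The Gaussian formula therefore understates the limiting relative loss for every other noise law that we consider.

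\section{Examples}

Consider first the direction of arrival problem of \cite{PPSCH}, with two sources and a uniform line array of $n$ sensors, now in circular non-Gaussian noise. For regular $\alpha$, the loss in the CRB is the Gaussian loss divided by $\eta+o_P(1)$. This holds uniformly over all pairs of distinct angles, however close. For a deterministic pair, $B\to\alpha I$ in probability, so the CRB grows by the factor $1/(\alpha\eta)$ in place of $1/\alpha$. We now examine $\eta$ for three kinds of noise.

\emph{Log-concave noise.} This class includes Laplace and logistic noise. Let $A$ be the Hessian of the negative log density of $w_1+\sqrt t\,z$, evaluated at that variable. Convolution preserves log-concavity, and the conditional covariance of $z$ is positive definite, so $0\preceq A\prec I/t$. By \eqref{eq:dF},
\[
(tj(t))'=\beta^{-1}E\tr A(I-tA)>0 .
\]
Every $\alpha$ is therefore regular, and the minimizer is the unique root of $\tau j(\tau)=1-\alpha$.

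\emph{Cauchy noise.} Let $\F=\R$. At a minimizer, \eqref{eq:brown} gives $\alpha=\mmse(w_1/\sqrt\tau\mid z+w_1/\sqrt\tau)$. Even when $|w_1|$ is revealed, its sign remains uncertain if $\sqrt\tau\le|w_1|\le2\sqrt\tau$. Thus $\alpha$ is at least a constant times the probability of this event, which has order $\tau^{-1/2}$ for large $\tau$. Since $\tau\to\infty$ as $\alpha\to0$, \eqref{eq:eta} gives $\eta_+=O(\alpha)$. The factor $1/(\alpha\eta)$ then grows at least as fast as $\alpha^{-2}$.

\emph{Impulsive noise.} Let $w_1=\chi z'+\sigma z$, where $\chi$ is an independent Bernoulli variable with mean $\lambda\in(0,1/2]$. We show that some $\alpha$ is not regular when $\sigma>0$ is small. Put
\[
\delta(t)=\frac{\mmse(\chi z'\mid\chi z'+\sqrt t\,z)}{\beta t}\le\frac\lambda t .
\]
As $\sigma\to0$, we have $1-tj(t)\to\delta(t)$ for each $t>0$. Let $h_2$ be the binary entropy in nats. The I-MMSE identity \cite{GSV} and the chain rule give, as $t\to0$,
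\[
\int_t^\infty\delta(s)\frac{ds}s=\frac2\beta I(\chi z';\chi z'+\sqrt t\,z)=\lambda\log\frac1t+\frac2\beta h_2(\lambda)+o(1).
\]
If $\delta$ were nonincreasing, this would force $\delta(0+)=\lambda$. Then $\delta(s)\le\lambda\min(1,1/s)$, and the integral would be at most $\lambda\log(1/t)+\lambda$. That is impossible, since $h_2(\lambda)>\lambda$. So for small $\sigma$ the function $tj(t)$ is not increasing.

If every $\alpha$ were regular, the minimizer would be a continuous decreasing function of $\alpha$. It would take every value in $(0,\infty)$, because $0<tj(t)<1$. The equation $\tau j(\tau)=1-\alpha$ would then make $tj(t)$ increasing, a contradiction.

By the monotonicity of the minimizers, $\eta$ has left limit $\eta_-$ and right limit $\eta_+>\eta_-$ at a nonregular $\alpha$. An arbitrarily small increase in the compression ratio across this point therefore reduces every limiting CRB by a fixed factor. This also shows that the exceptional ratios in Theorem 1 do occur.

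\section{Conclusion}

For i.i.d. symmetric or circular noise with finite Fisher information, the normalized Fisher information matrix after random compression is asymptotically a scalar multiple of its counterpart for white Gaussian noise. The relative error vanishes uniformly over all signal models, so the matrix beta law and the beta law for the CRB carry over with any admissible number of parameters. The noise distribution enters only through the factor $\eta$.

Unlike the Gaussian law, the result is asymptotic, and we have not given a rate for $\varepsilon_n$. In particular, it does not resolve fluctuations of order $n^{-1/2}$ for a fixed number of parameters. At the countably many ratios where $\eta$ jumps, it gives bounds by the two one-sided limits.

\end{document}
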